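# A Logarithmic Worst-Case Rate for Symbolic Optimal Control of Typical Chaotic Logistic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reissig and Rungger proved that the performance bounds computed from abstractions of a leavable optimal control problem hypo-converge to the value function as the conservatism $\rho$ tends to zero. We determine the worst-case rate of this convergence for the plant $x^+=ax(1-x)$, with zero running cost and 1-Lipschitz terminal costs. For almost every $a\in(3,4)$ without an attracting periodic orbit, the worst-case distance between the hypographs is $(\log 1/\rho)^{-2+o(1)}$. The lower bound holds for every abstraction on a uniform grid, and also for the true performance of the resulting static controllers. Guaranteeing accuracy $\varepsilon$ for all these costs on a uniform grid thus takes $\exp(\varepsilon^{-1/2+o(1)})$ cells. Along a sequence of grids, the rate is attained by a single terminal cost whose value function is identically zero. For exceptional parameters, the worst-case convergence is arbitrarily slow.

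## I. Introduction

This paper asks how far the convergence theorem of Reissig and Rungger [1] can be made quantitative. They replace an optimal control problem by an abstraction, whose discretization errors are measured by a *conservatism* $\rho$. The abstraction yields an upper bound $W$ on the value function $V$, and a controller that realizes the bound. As $\rho\to0$, the hypograph of $W$ approaches that of $V$. No rate is given.

The first numerical example in [1] is the member $a=4$ of the family
$$x(t+1)=f_a(x(t)),\qquad f_a(x)=ax(1-x),\qquad x\in[0,1]. \tag{1}$$
As in that example, our controller decides only when to stop. In place of the minimum time criterion used there, we take zero running cost and a 1-Lipschitz terminal cost. The plant is scalar, polynomial and unperturbed, and there are no hard constraints, so one might expect a polynomial rate. We show that for almost every chaotic parameter the worst-case error is
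$$(\log 1/\rho)^{-2+o(1)}.$$
In particular, no polynomial rate holds for any class of problems that contains these.

*Outline of the Approach.* A cell containing the maximum value of $f_a$ usually also contains slightly larger points, which the plant cannot reach. From such a point, the abstraction follows the orbit of the critical point for $n\approx\log(1/\rho)$ steps. It can then leave that orbit on a side forbidden to the plant, and close a spurious cycle. A true orbit can stay near this cycle only by taking a shortcut between two of its points. We prove that, for almost every chaotic parameter, shortcuts first become available at distance $n^{-2+o(1)}$, as in the birthday problem.

*Related Work.* Convergence results without rates are given in [1], [2], and recently for stochastic systems in [3]. Linear rates are classical for discounted stochastic problems with Lipschitz data [4]. The lower bounds on abstraction size in [5] concern trajectories of finite length and the dependence on the state dimension.

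Our problem is a quantitative form of the *second weak shadowing property*, which holds without a rate on every compact state space [6]. The failure of shadowing caused by overshooting a critical value is familiar from [7]. Finite-time shadowing is studied in [8], [9]. Rojas and Yampolsky construct exceptional quadratic maps whose attractors have arbitrarily high computational complexity [10], and they obtain polynomial-time results for almost every logistic map [11]. Our main lower bound holds at typical parameters, and its exponent is exact.

The exponent 2 for closest pairs of orbit points is known for randomly chosen initial points of suitably mixing systems [12], [13]. We need it for the critical orbit, which is not random for a given map. We build on the recurrence theorem of Avila and Moreira [14], and on the comparison of parameter and state perturbations developed in [15], [16].

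*Summary of Contributions.* Firstly, we reduce the approximation error to a question about pseudo-orbits (Section III). Secondly, we prove two estimates, with matching exponents, on close pairs in typical critical orbits (Section IV). Thirdly, we deduce the worst-case rate (Sections V and VI). Section VII shows that neither bound extends to all parameters. The known results that we use from one-dimensional dynamics are stated in the Appendix.

## II. Preliminaries

Lebesgue measure is denoted by $|\cdot|$, the closed $r$-neighborhood of a set or point $S$ by $\bar B(S,r)$, and the set of integers from $i$ to $j$ by $[i;j]$. For an interval $I$, $\frac15I$ is the concentric interval of length $|I|/5$. Orbits are forward orbits. A *$\delta$-pseudo-orbit* is a sequence $(x_t)_{t\ge0}$ in $[0,1]$ with $|x_{t+1}-f(x_t)|\le\delta$ for all $t$.

For $3<a\le4$ we write $f=f_a$, $c=1/2$, and
$$c_k=f^k(c),\qquad d_k=|c_k-c|,\qquad D_{k,j}=(f^{j-k})'(c_k),\qquad D_j=D_{1,j}.$$
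The parameter is displayed when needed, and a dot denotes differentiation with respect to it. On $[0,1]$ the map $f$ is 4-Lipschitz, and
$$f'(x)=-2a(x-c),\qquad c_1-f(x)=a(x-c)^2,\qquad |f_a^l-f_b^l|\le4^l|a-b|.$$
Differentiating the recursion for $c_k$ gives
$$\dot c_k=D_k\sum_{i=1}^k\frac{c_i}{aD_i}. \tag{2}$$

Let $\mathcal C$ be the set of $a\in(3,4)$ for which $f_a$ has no attracting periodic orbit. We call these parameters *chaotic*. The set $\mathcal C$ has positive measure [17].

## III. A Leavable Problem for the Logistic Plant

### A. Problem definition

Let $\mathcal G$ be the set of 1-Lipschitz functions $G\colon[0,1]\to\mathbb R_+$. For $G\in\mathcal G$ we consider the problem $([0,1],\{0\},f_a,G,0)$ in the sense of [1]. Its value function is
$$V(p)=\inf_{t\ge0}G(f^t(p)).$$
For this problem, the definitions in [1, Sec. VI-A] take the following form.

**Definition III.1.** An *abstraction of conservatism $\rho$* consists of a cover of $[0,1]$ by nonempty closed *cells* of diameter at most $\rho$, a transition map $F'$, and costs $G'$ and $g'$. For all cells $\Omega,\Omega'$ they satisfy
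$$\sup G(\Omega)\le G'(\Omega)\le\rho+\sup G(\Omega),\qquad 0\le g'(\Omega,\Omega')\le\rho,$$
$$\Omega'\cap f(\Omega)\ne\emptyset\ \Rightarrow\ \Omega'\in F'(\Omega)\ \Rightarrow\ \operatorname{dist}(\Omega',f(\Omega))\le\rho.$$
The abstraction is *tight* if $F'$, $G'$ and $g'$ are as small as possible for its cover. An *$N$-grid abstraction* has conservatism $1/N$ and the cells $\bar B(i/N,1/(2N))\cap[0,1]$, $i\in[0;N]$, used in [1, Sec. VIII-A].

By [1, Sec. IV], the abstract value function satisfies
$$V'(\Omega)=\min\Big\{G'(\Omega),\ \sup_{\Omega'\in F'(\Omega)}\big(g'(\Omega,\Omega')+V'(\Omega')\big)\Big\}. \tag{3}$$
The computed bound is $W(p)=\sup\{V'(\Omega):p\in\Omega\}$. The closed-loop value function of any refined optimal abstract controller lies between $V$ and $W$ [1, Sec. V].

The *error* of the abstraction is the Hausdorff distance, in the maximum norm, between the hypographs of $V$ and $W$:
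$$\inf\{\varepsilon>0:\ \forall p\ \exists q\colon\ |p-q|\le\varepsilon,\ W(p)\le V(q)+\varepsilon\}.$$
If $V=0$, the error is $\sup W$. Let $e_a(\rho)$ be the supremum of the errors over all $G\in\mathcal G$ and all abstractions of conservatism $\rho$.

### B. Reduction to pseudo-orbits

Let $\omega_a(\delta)$ be the infimum of all $\varepsilon$ with the following property: for every $\delta$-pseudo-orbit $(x_t)$, some point of $\bar B(x_0,\varepsilon)\cap[0,1]$ has its whole orbit in $\bar B(\{x_t:t\ge0\},\varepsilon)$.

**Lemma III.2.** *For $0<\rho\le1$ we have $e_a(\rho)\le\omega_a(7\sqrt\rho)+4\sqrt\rho$.*

*Proof.* Let $h<W(p)$. By (3), there are cells $\Omega_0\ni p$ and $\Omega_{t+1}\in F'(\Omega_t)$ with $G'(\Omega_t)\ge V'(\Omega_t)>h-t\rho$. Choose $x_t\in\Omega_t$ with $x_0=p$. Then
$$|x_{t+1}-f(x_t)|\le6\rho,\qquad G(x_t)>h-(t+2)\rho.$$
There are indices $i<j\le\lceil\rho^{-1/2}\rceil$ with $|x_i-x_j|\le\sqrt\rho$. Follow $x_0,\dots,x_{j-1}$ and then repeat $x_i,\dots,x_{j-1}$ forever. This is a $7\sqrt\rho$-pseudo-orbit on which $G>h-4\sqrt\rho$. Hence, for every $\varepsilon>\omega_a(7\sqrt\rho)$, some $q\in\bar B(p,\varepsilon)$ satisfies $V(q)\ge h-4\sqrt\rho-\varepsilon$. ∎

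**Lemma III.3.** *Suppose that, for every $t\ge0$, we have $G(z_t)\ge\varepsilon$ and some cell contains both $f(z_t)$ and $z_{t+1}$. Then $W(z_0)\ge\varepsilon$. Moreover, the refinement of any static optimal abstract controller has closed-loop value at least $\varepsilon$ at some $z_t$.*

*Proof.* Choose cells $\Omega_0\ni z_0$ and $\Omega_{t+1}\ni f(z_t),z_{t+1}$. They form an abstract trajectory on which $G'\ge\varepsilon$. This proves the first claim.

Since $V'(\Omega_0)$ is finite and never stopping costs $\infty$, a static optimal controller must stop at some $\Omega_t$. Its refinement, started at $z_t$, may then stop at once and pay $G(z_t)$. ∎

## IV. Close Pairs in the Critical Orbit

For an integer $K\ge2$ put $\lambda=1+1/K$, and consider the following hypothesis on $a\in[3+1/K,\,4-1/K]$.

**Hypothesis $(A_K)$.** For all $j\ge1$ and $k\ge0$, all nondegenerate closed intervals $J\subseteq[0,1]$, and all Borel sets $B\subseteq[0,1]$:

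1. $|D_j|\ge\lambda^j/K$ and $d_j\ge j^{-2}/K$.
2. If $|f^k(J)|\le1/K$, then $|J|\le K\lambda^{-k}$.
3. $|f^{-k}(B)|\le K|B|^{1/2}$.
4. $|\dot c_j|\ge|D_j|/K$ if $j\ge K$.
5. For some $q\le K$ independent of $J$, each interval $A_s$ with end points $c_s$ and $c_{s+q}$, $s\in[1;q]$, contains $c_s,c_{s+q},c_{s+2q},\dots$. Moreover, $f^l(J)$ contains one of these intervals for some $l\le K\log(2/|J|)$.

Almost every $a\in\mathcal C$ satisfies $(A_K)$ for some $K$; see Corollary A.4. We therefore fix $K$ and let $\Lambda$ be the set of parameters satisfying $(A_K)$. This set is Borel, since the conditions can be tested on intervals with rational end points and their finite unions.

Constants $C$ may depend on $K$, and on an exponent $\eta$ once that is fixed. For some $\theta>0$, item 2 implies
$$|J|\le C\lambda^{-k}\quad\text{if $f^k$ is monotone on }J, \tag{4}$$
$$|J|\le C|f^k(J)|^\theta\quad\text{for all $J$ and }k. \tag{5}$$
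For (4), split $J$ into $K$ pieces whose images have length at most $1/K$. For (5), we may assume $|f^k(J)|\le1/K$, and we apply item 2 after a further $\lfloor\log_4(1/(K|f^k(J)|))\rfloor$ iterations.

Throughout, $n$ is large and $L=\lceil\log^2n\rceil$. We write $X\lesssim Y$ if $X\le L^CY$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly on $\Lambda$. For example, $\lambda^{-L}$ and $4^L\lambda^{L-L^2}$ are negligible.

### A. Distortion and good times

Define
$$R_j=\Big(1+\sum_{k=1}^{j-1}\frac1{d_k|D_{k,j}|}\Big)^{-1},\qquad I_j(a)=\bar B\big(a,\ \kappa R_j/|D_j|\big),$$
where $\kappa=\kappa(K)\in(0,1/4)$ is a small constant. The intervals $I_j(a)$ decrease with $j$, because $|D_j|/R_j=|D_j|+\sum_{k<j}|D_k|/d_k$ increases.

**Lemma IV.1.** *If $\kappa$ is small enough, the following holds for $a\in\Lambda$ and $j\ge K$.*

*(i) For $k\in[1;j]$, the inverse branch $\psi_k$ of $f^{j-k}$ with $\psi_k(c_j)=c_k$ is defined on $\bar B(c_j,\kappa R_j)\subseteq[0,1]$. There it satisfies $\psi_k'D_{k,j}\in[\frac12,2]$, and $|\psi_k-c_k|\le d_k/2$ if $k<j$.*

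*(ii) For $b\in I_j(a)\subseteq(3,4)$ and $1\le k\le l\le j$,*
$$\frac{D_{k,l}(b)}{D_{k,l}(a)}\in[\tfrac12,2],\quad R_j(b)\ge\frac{R_j(a)}4,\quad|\dot c_k(b)|\le C|D_k(a)|,\quad|\dot c_j(b)|\ge\frac{|D_j(a)|}C.$$

*Proof.* The two inclusions hold for small $\kappa$, since $c_j\in[c_2,c_1]$, $|D_j|\ge1/K$, and $a$ is bounded away from 3 and 4.

(i) Consider an interval about $c_j$ on which the branches exist and the derivative bounds hold. There $|\psi_k(x)-c_k|\le2\kappa R_j/|D_{k,j}|$, and so $\sum_{k<j}|\psi_k(x)-c_k|/d_k\le2\kappa$. Consequently,
$$\frac1{\psi_k'(x)D_{k,j}}=\prod_{i=k}^{j-1}\frac{\psi_i(x)-c}{c_i-c}=1+O(\kappa).$$
The derivative bounds are therefore strict, and the branches with $k<j$ avoid $c$. By continuation they extend to all of $\bar B(c_j,\kappa R_j)$.

(ii) Consider a subinterval about $a$ on which the first assertion holds. There, (2) and item 1 give the third assertion, so $|c_k(b)-c_k(a)|\le C\kappa R_j/|D_{k,j}|$. Also $j|b-a|\le C\kappa$. Since
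$$\frac{f_b'(c_k(b))}{f_a'(c_k(a))}=\frac ba\cdot\frac{c_k(b)-c}{c_k(a)-c},$$
all ratios $D_{k,l}(b)/D_{k,l}(a)$ equal $1+O(\kappa)$. The same holds for $d_k(b)/d_k(a)$ when $k<j$. Continuation proves the first three assertions.

Finally, the sum in (2) for $k=j$ changes by $O(\kappa)$ between $a$ and $b$. Item 4 then gives the last assertion. ∎

Put $s_j=\min_{k\in[1;L]}|c_j-c_k|$.

**Lemma IV.2.** *Let $a\in\Lambda$. Then $R_j\ge s_j/(6L)$ for $j\in[L;n]$. Moreover, there is $C_1=C_1(K)$ such that every interval $[j-L;j]\subseteq[L;n]$ contains an index $i$ with*
$$R_i\ge L^{-C_1},\qquad|D_{k,i}|\ge L^{-C_1}\lambda^{i-k}\quad\text{for all }k\in[1;i].$$

We call such an index a *good time*.

*Proof.* Let $j\in[L;n]$, and let $Z$ be the maximal interval about $c_1$ on which $f^{j-1}$ is monotone. By (4), $Z\subseteq(0,1)$. Let $r_j$ be the distance from $c_j$ to the boundary of $f^{j-1}(Z)$.

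Each end point of $Z$ is mapped to $c$ by $f^{j-l-1}$ for some $l\in[1;j-1]$. Then $f^l$ is monotone between $c$ and $c_{j-l}$, and the corresponding end point of $f^{j-1}(Z)$ is $c_l$. Item 1 and (4) give $l\le L$. Together with (5), this yields
$$r_j\ge s_j,\qquad r_j\ge\min_{k\in[j-L;\,j-1],\ k\ge1}(d_k/C)^{1/\theta}. \tag{6}$$

For $1\le k<j$, all critical values of $f^{j-k}$ are real. Its inverse branch from $c_j$ to $c_k$ therefore extends univalently to the complex disc of radius $r_j$ about $c_j$. By Koebe's one-quarter theorem, $f^{j-k}$ is injective on the disc of radius $r_j/(4|D_{k,j}|)$ about $c_k$. That disc omits $c$, and (4) applies to its radius pointing towards $c$. Hence
$$\frac1{|D_{k,j}|}\le\frac4{r_j}\min\{d_k,\ C\lambda^{-(j-k)}\}. \tag{7}$$
Use the first bound for $j-k\le L$ and the second otherwise. This gives $R_j\ge r_j/(6L)$ and proves the first claim.

It remains to find $i\in[j-L;j]$ with $r_i\gtrsim1$. If some $i$ in this interval has $d_i\le L^{-3}$, then $r_i\ge s_i\ge L^{-2}/K-L^{-3}$. Otherwise, the second bound in (6) shows that $i=j$ will do. ∎

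### B. An upper bound on the number of close pairs

**Proposition IV.3.** *For almost every $a\in\Lambda$, every $\eta>0$, all sufficiently large $n$, and all $\delta>0$,*
$$\#\{(i,j):\ 0\le i<j\le n,\ |c_i-c_j|\le\delta\}\le n^{2+\eta}\delta.$$
*In particular, the points $c_0,\dots,c_n$ are at least $n^{-2-\eta}$ apart.*

*Proof.* Fix $\eta<1/10$. Call a number *dyadic* if it is an integer power of 2, and let $n$ be dyadic.

*Step 1: visits near $c_1,\dots,c_L$.* Let $L^2<j\le n$. For each $a\in\Lambda$ choose a good time $j'=j'(a)\in[j-L;j]$, and let $E_j$ be the union of the intervals $\frac15I_{j'}(a)$. We claim that
$$|\{b\in E_j:s_j(b)\le r\}|\lesssim r^{1/2}\qquad\text{for }r\ge n^{-4}. \tag{8}$$

On $I_{j'}(a)$ the quantity $4^L|b-a|$ is negligible. So $s_j(b)\le r$ implies
$$c_{j'}(b)\in f_a^{-(j-j')}\big(\bar B(\{c_1(a),\dots,c_L(a)\},2r)\cap[0,1]\big).$$
By item 3, this set has measure $\lesssim r^{1/2}$. Lemma IV.1(ii) and $R_{j'}\gtrsim1$ show that such $b$ occupy a proportion $\lesssim r^{1/2}$ of $I_{j'}(a)$. By Vitali's covering lemma, $E_j$ is covered by intervals $I_{j'}(a)$ of total length at most 5. This proves (8).

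Let $\Lambda'$ consist of those $a\in\Lambda$ for which, for every dyadic $r\in[n^{-4},1]$, at most $n^{1+\eta}r^{1/2}$ indices $j\in[L^2+1;n]$ satisfy $s_j\le r$. By (8) and Markov's inequality, $|\Lambda\setminus\Lambda'|\lesssim n^{-\eta}$. On $\Lambda'$ we have $s_j>r_0:=n^{-2-3\eta}$ for $L^2<j\le n$, and
$$\#\{i\in[1;n]:s_i\le r\}\lesssim n^{1+2\eta}r^{1/2}\qquad\text{for }r\ge r_0. \tag{9}$$

*Step 2: expansion between close points.* For every constant $C_0\ge1$ there is a constant $p_0$ with the following property. If a parameter in $\Lambda$ satisfies
$$n/2<j\le n,\quad1\le i\le j-p_0,\quad|c_i-c_j|\le\delta,\quad s_j>n^\eta\delta/2$$
for some $\delta\ge n^{-3}$, then $|D_{i,j}|\ge C_0$.

Suppose otherwise, and put $p=j-i$. By Lemma IV.1(i), $f^p$ is monotone and $2C_0$-Lipschitz on $\bar B(c_i,\kappa R_j/(2C_0))$. By Lemma IV.2, this interval contains $\bar B(c_j,n^{\eta/2}\delta)$. Thus, for $\delta\le u\le n^{\eta/2}\delta$, the map $f^p$ sends $\bar B(c_j,u)$ monotonically into $\bar B(c_j,4C_0u)$.

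It follows that $f^{pk}$ is monotone on $\bar B(c_j,\delta)$ for $k=\lfloor\eta\log n/(2\log4C_0)\rfloor$. Then (4) gives $n^{-3}\le C\lambda^{-pk}$, which is false if $p_0$ is large.

*Step 3: the expected number of pairs.* Take $C_0=4C^2$, with $C\ge1$ from Lemma IV.1(ii). Fix $j\in[n/2+1;n]$, $\delta\in[n^{-3},1]$, and a dyadic $r\in[r_0,1]$. Put
$$B=\{a\in\Lambda':r/2<s_j(a)\le r\},\qquad P(a)=\#\{i\in[1;j-p_0]:|c_i-c_j|\le\delta\}.$$
We show that
$$\int_BP(a)\,da\lesssim n^{1+3\eta}\delta. \tag{10}$$

Suppose first that $r\le n^\eta\delta$. Every index counted by $P$ then has $s_i\le2n^\eta\delta$. So (9) gives $P\lesssim n^{1+2\eta}(n^\eta\delta)^{1/2}$ on $B$, and (8) gives $|B|\lesssim(n^\eta\delta)^{1/2}$. This proves (10).

Now suppose that $r>n^\eta\delta$. For $a\in B$ let $I(a)=\bar B(a,r/(L^2|D_j|))$. By Lemma IV.2, $I(a)\subseteq\frac15I_j(a)\subseteq E_j$. On $I(a)$ the point $c_j$ moves by at most $r$, and $c_1,\dots,c_L$ move negligibly. Hence $s_j\le3r$ there.

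Suppose that $i$ is counted by $P(b)$ for some $b\in B\cap I(a)$. Step 2 and Lemma IV.1(ii) give $|D_{i,j}(a)|\ge C_0/2$. This has two consequences.

- The point $c_i$ moves by at most $r$ on $I(a)$, so $s_i(a)\le4r$. By (9), there are $\lesssim n^{1+2\eta}r^{1/2}$ such indices $i$.
- We have $|\dot c_j-\dot c_i|\ge|D_j(a)|/(2C)$ throughout $I(a)$. So $|c_j-c_i|\le\delta$ holds on a proportion $\lesssim\delta/r$ of $I(a)$.

Therefore
$$\int_{B\cap I(a)}P\lesssim n^{1+2\eta}\delta\,r^{-1/2}|I(a)|.$$
By Vitali's lemma and (8), $B$ is covered by intervals $I(a)$ of total length $\lesssim r^{1/2}$. This proves (10).

*Step 4: conclusion.* Sum (10) over $j$ and $r$, and apply Markov's inequality. Outside a subset of $\Lambda$ of measure $\lesssim n^{-\eta}$, the number of $\delta$-close pairs with $n/2<j\le n$ and $1\le i\le j-p_0$ is at most $n^{2+4\eta}\delta$, for every dyadic $\delta\in[n^{-3},1]$. For $\delta=n^{-3}$ this bound is less than one. With an extra factor 2, it therefore holds for all $\delta>0$. By the Borel–Cantelli lemma, it holds for almost every $a$ and all large dyadic $n$.

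Now sum over the dyadic blocks. The finitely many initial pairs contribute at most $C(a)\delta$, since the points $c_i$ are distinct for all but countably many $a$.

Two kinds of pairs remain. A $\delta$-close pair $(0,j)$ gives a $4\delta$-close pair $(1,j+1)$. A $\delta$-close pair $(i,i+p)$ with $i\ge1$ and $p<p_0$ gives a $C\delta$-close pair $(i,i+pp_0)$. Both assignments are injective. The total is thus at most $C(a)n^{2+4\eta}\delta$ for all $n$. Let $\eta$ run through a sequence tending to zero. ∎

### C. True orbits near the critical orbit

The next result shows that the exponent 2 is attained, by a close pair that the plant can use as a shortcut.

**Proposition IV.4.** *For almost every $a\in\Lambda$, every $\eta>0$, and all sufficiently large $n$, some point $y^*\in\bar B(c,\lambda^{-n/8})$ has its orbit in $\bar B(\{c_0,\dots,c_n\},n^{-2+\eta})$.*

*Proof.* Fix $\eta<1/10$, let $n$ be dyadic, and put
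$$n'=\lfloor n^{1-2\eta}\rfloor,\qquad\delta=n^{-2+3\eta},\qquad\nu=\lambda^{-n/8}.$$
Let $B$ be the set of $a\in\Lambda$ with the following two properties:

- the points $c_1,\dots,c_{n'}$ are at least $(n')^{-2-\eta}\ge n^{2\eta^2}\delta$ apart;
- no point of $\bar B(c,\lambda^{-n/4})$ has its orbit in $\bar B(\{c_0,\dots,c_n\},n^{-2+4\eta})$.

It suffices to prove $|B|\lesssim n^{-\eta}$. The claim then follows from Proposition IV.3 and the Borel–Cantelli lemma, on rounding $n$ down to a dyadic number and renaming $\eta$.

*Step 1: target intervals.* Let $a\in B$, and let $j\in[n/2;3n/4]$ be a good time. Let $Q$ be the largest half-open dyadic interval with $a\in Q\subseteq I_j(a)$. Then $|Q|\ge|I_j(a)|/4$, so the interval $J=c_j(Q)$ has length $\gtrsim1$.

By item 5, the image of the closed middle third of $J$ under some $f^l$ contains an interval $A_s$, where $l\le C\log L$. In particular, $4^l\lesssim1$. At least $n'/(2K)$ indices $i\in[2q+1;n']$ satisfy $c_i\in A_s$. For these indices, separation from the end points of $A_s$ gives $\bar B(c_i,\nu)\subseteq A_s$.

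For each such $i$, choose a closed interval $X_i$ in the middle third of $J$ with $f^l(X_i)=\bar B(c_i,\nu)$. By (5), $|X_i|$ is negligible. By separation and $4^l\lesssim1$, the $X_i$ are at least $10\delta$ apart.

Let $\sigma$ be the sign of $D_j$, which is constant on $Q$. Let $Y_i$ be the set of $x$ such that $X_i$ lies between $x$ and $x-\sigma\delta$. The $Y_i$ are disjoint subintervals of $J$, each of length at least $\delta/2$.

*Step 2: hitting a target closes a loop.* Suppose that $b\in Q\cap\Lambda$ and $c_j(b)\in Y_i$. We show that $b\notin B$.

Let $\psi_k$ be the branches of Lemma IV.1(i) for the parameter $b$. They are defined on $X_i$, because $R_j(b)\gtrsim1$. Since $j$ is good for $a$ and $j-i\ge n/4$, Lemma IV.1 gives, for $x\in X_i$,
$$|\psi_i(x)-c_i(b)|+|c_i(b)-c_i(a)|+|f_b^l(x)-f_a^l(x)|\lesssim\lambda^{-n/4}.$$
The left side is thus less than $\nu$. So $f_b^l-\psi_i$ changes sign on $X_i$, and it vanishes at some $x\in X_i$.

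The $f_b$-orbit of $\psi_1(x)$ then consists of the points $\psi_k(x)$, $k\in[1;j]$, and $f_b^k(x)$, $k\in[0;l]$. They satisfy
$$|\psi_k(x)-c_k(b)|\le2\delta/R_j(b)\lesssim\delta,\qquad|f_b^k(x)-c_{j+k}(b)|\le4^l\delta\lesssim\delta.$$
By the choice of $\sigma$,
$$0\le c_1(b)-\psi_1(x)\le2\delta/|D_j(b)|\le\lambda^{-n/2}.$$
Hence $\psi_1(x)=f_b(y^*)$ for some $y^*\in\bar B(c,\lambda^{-n/4})$, and $b\notin B$.

*Step 3: counting holes.* Call a dyadic interval $Q\subseteq[3,4]$ *porous* if it meets $B$, and if its dyadic subintervals of length $n^{-3}|Q|$ that miss $B$ fill a proportion at least $\beta=n^{-1+\eta}/C$ of it. Call those subintervals its *holes*.

For a suitable $C$, each interval $Q$ from Step 1 is porous. Indeed, it contains at least $n'/(2K)$ disjoint intervals $Q\cap c_j^{-1}(Y_i)$. They miss $B$, and each has length at least a constant times $\delta|Q|$.

Put $h=3\log_2n$. Distinct porous intervals whose generations are congruent modulo $h$ have disjoint holes, because a hole contains no interval that meets $B$. The lengths of all porous intervals therefore sum to at most $h/\beta$.

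On the other hand, each $a\in B$ has $\gtrsim n$ good times in $[n/2;3n/4]$ that are at least $L$ apart. For two such times $j<j'$ we have $|I_{j'}(a)|/|I_j(a)|\lesssim\lambda^{-L}$, so they give different intervals $Q$. Each point of $B$ thus lies in $\gtrsim n$ porous intervals, and
$$|B|\lesssim h/(\beta n)\lesssim n^{-\eta}.\qquad∎$$

## V. Comparison of Orbits and Pseudo-Orbits

### A. Spurious cycles

**Definition V.1.** A *$(\delta,\varepsilon)$-spurious cycle* is a set $S=\{z_0,\dots,z_{m-1}\}\subseteq[0,1]$ with the following properties, where $z_m=z_0$:

1. $z_0=c$, $c_1<z_1\le c_1+\delta$, and $f(z_t)=z_{t+1}$ for $0<t<m$;
2. every orbit of $f$ in $[0,1]$ has a point outside $\bar B(S,\varepsilon)$.

**Proposition V.2.** *For almost every $a\in\Lambda$, every $\eta>0$, and all sufficiently small $\delta$, there is a $(\delta,(\log1/\delta)^{-2-\eta})$-spurious cycle.*

*Proof.* Let $a$ satisfy Proposition IV.3, and let $\eta<1/10$. It suffices to construct a $(K\lambda^{-n/2},\,n^{-2-5\eta}/10)$-spurious cycle for every large $n$.

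*Step 1: construction.* Put $\gamma=n^{-1-2\eta}$. For $1\le k<n$ we have $ad_k^2=|c_{k+1}-c_1|\ge n^{-2-\eta}$, and so $d_k\ge\gamma$.

Call $k\le n$ *isolated* if $|c_k-c_i|>\gamma$ for all $i\in[0;n]\setminus\{k\}$. By Proposition IV.3, at most $2n^{1-\eta}$ indices are not isolated. Hence there are $2L+1$ consecutive isolated indices between $n/2$ and $3n/4$. By Lemma IV.2, they include a good time $j$ such that all of $[j-L;j]$ is isolated.

Let $J$ be the interval of points $x$ with
$$\kappa R_j/4\le(x-c_j)\operatorname{sign}D_j\le\kappa R_j/2.$$
Since $|J|\gtrsim1$, (4) provides $z\in J$ and $l\le C\log L$ with $f^l(z)=c$. Put $m=j+l<n$ and $z_0=c$. Define $z_t=\psi_t(z)$ for $t\in[1;j]$, and $z_t=f^{t-j}(z)$ for $t\in[j;m]$. The choice of $J$ gives $0<z_1-c_1\le K\lambda^{-n/2}$.

We also have
$$|z_t-c|\gtrsim\gamma\qquad\text{for }0<t<m. \tag{11}$$
For $t<j$, this follows from $|z_t-c|\ge d_t/2$. For $t\ge j$, it follows from $d_{m-t}=|f^{m-t}(c)-f^{m-t}(z_t)|\le4^l|z_t-c|$.

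*Step 2: separation.* We claim that $z_0,\dots,z_{m-1}$ are more than $\varepsilon'=n^{-2-5\eta}$ apart. Call $t\in[1;m-1]$ *late* if $t\ge j$ or $|D_{t,j}|\le1/\gamma$.

If $t$ is not late, then $|z_t-c_t|\le\gamma/4$, and this difference is negligible when $t<j-L$. So the claim holds for two indices that are not late. It follows from isolation if one of them lies in $[j-L;j]$, and from Proposition IV.3 otherwise.

Now suppose that $k$ is late, $i\ne k$, and $|z_i-z_k|\le\varepsilon'$. By (11), $i\ne0$. If $k<j$, Lemma IV.1(i) shows that $f^{j-k}$ is $2/\gamma$-Lipschitz on $\bar B(z_k,\kappa R_j\gamma/4)$, which contains $z_i$. The at most $l$ steps after time $j$ expand distances by at most $4^l\lesssim1$. So, whether or not $k<j$,
$$|f^{m-k}(z_i)-c|\lesssim\varepsilon'/\gamma=n^{-\eta}\gamma.$$
But $f^{m-k}(z_i)$ equals $z_{i+m-k}$ if $i<k$, and $c_{i-k}$ if $i>k$. This contradicts (11) in the first case and $d_{i-k}\ge\gamma$ in the second.

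*Step 3: no orbit stays near the cycle.* Put $\varepsilon=\varepsilon'/10$, and suppose that an orbit stays in $\bar B(S,\varepsilon)$. If $|y-z_t|\le\varepsilon$, then $|f(y)-z_{t+1}|\le5\varepsilon$. By Step 2, the orbit must follow the cycle in order. Some point $y$ of the orbit therefore satisfies $|f^t(y)-z_t|\le\varepsilon$ for all $t\in[0;m]$.

For $0<t<m$, the points $f^t(y)$ and $z_t$ lie on the same side of $c$. Hence $f^{m-1}$ is monotone on $[f(y),z_1]$, and this interval contains $c_1$. So $c_m$ lies between $f^m(y)$ and $z_m=c$. This gives $d_m\le\varepsilon$, contrary to $d_m\ge\gamma$. ∎

### B. Weak shadowing

**Proposition V.3.** *For almost every $a\in\Lambda$, every $\eta>0$, and all sufficiently small $\delta$, we have $\omega_a(\delta)\le(\log1/\delta)^{-2+\eta}$.*

*Proof.* Let $a$ satisfy Proposition IV.4. Put $\xi=5^{-n}$ and $M=C_2n$. By (4), we may choose the integer $C_2\ge2$ so that every interval of monotonicity of $f^M$ is shorter than $\xi^2$. Take the largest $n$ with $\delta\le20^{-C_2n}$. Then $n$ is comparable to $\log(1/\delta)$, and every $\delta$-pseudo-orbit satisfies
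$$|x_{t+k}-f^k(x_t)|\le4^k\delta\le\xi/2\qquad\text{for }k\le M. \tag{12}$$

Let $\tau$ be the first time with $|x_\tau-c|\le\xi$. If $\tau$ is finite, put $T=\tau$ and $y_T=y^*$, with $y^*$ from Proposition IV.4. If $\tau=\infty$, take any $T$ and put $y_T=x_T$. In both cases let $y_{T+k}=f^k(y_T)$. When $\tau=\infty$, (12) shows that $y_t$ and $x_t$ lie on the same side of $c$ for $t\in[T;T+M]$.

*Step 1: extending the orbit backwards.* For $t=T-1,\dots,0$, let $y_t$ be the preimage of $y_{t+1}$ on the same side of $c$ as $x_t$. We must check that it exists, for which we show $y_{t+1}<c_1$.

Since $c_1-f(x_t)>\xi^2$, the map $f^M$ is not monotone on $[f(x_t),c_1]$. Hence there is a least $k\in[1;M]$ such that either $t+k=\tau$, or $c$ lies strictly between $f^k(x_t)$ and $c_k$.

For $0<i<k$, the points $f^i(x_t)$, $c_i$ and $y_{t+i}$ lie on the same side of $c$, by (12) and induction. So $f^{k-1}$ is strictly monotone on an interval containing $f(x_t)$, $c_1$ and $y_{t+1}$.

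If $t+k<\tau$, then $f^k(x_t)$ and $y_{t+k}$ both lie on the side of $c$ opposite to $c_k$. If $t+k=\tau$, then both lie within $2\xi+\lambda^{-n/8}$ of $c$, whereas $d_k\ge M^{-2}/K$. In either case they lie strictly on the same side of $c_k$. Therefore $y_{t+1}$ and $f(x_t)$ lie strictly on the same side of $c_1$, as required.

*Step 2: distances.* Let $t\le T$. If $\tau-t\ge M$, then $f^M$ is monotone between $x_t$ and $y_t$, so $|x_t-y_t|\le\xi^2$. Otherwise $f^{\tau-t}$ is monotone between these points, and (5) gives
$$|x_t-y_t|\le C(2\xi+\lambda^{-n/8})^\theta.$$

If $\tau=\infty$, let $T\to\infty$ and take a limit point of the initial points $y_0$. Its orbit follows $(x_t)$ within $\xi^2$.

If $\tau$ is finite, then $|x_{\tau+k}-c_k|\le4^k(\xi+\delta)\le2(4/5)^n$ for $k\le n$. So the orbit of $y^*$ stays within $2n^{-2+\eta}$ of the pseudo-orbit.

Thus $\omega_a(\delta)\le2n^{-2+\eta}$. Since $\eta$ is arbitrary, the claim follows. ∎

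## VI. Main Results

### A. The worst-case rate

**Theorem VI.1.** *For almost every $a\in\mathcal C$,*
$$e_a(\rho)=(\log1/\rho)^{-2+o(1)}\qquad\text{as }\rho\to0.$$
*More precisely, the following holds for every $\eta>0$.*

*(i) For all sufficiently small $\rho$ and every $G\in\mathcal G$, every abstraction of conservatism $\rho$ has error at most $(\log1/\rho)^{-2+\eta}$.*

*(ii) For all sufficiently large $N$ there is $G\in\mathcal G$ with $V=0$ such that every $N$-grid abstraction satisfies $W(c)\ge(\log N)^{-2-\eta}$. The refinement of any static optimal controller of such an abstraction has closed-loop value at least $(\log N)^{-2-\eta}$ at some state.*

*Proof.* By Corollary A.4, we may restrict attention to $a\in\Lambda$. Assertion (i) follows from Lemma III.2 and Proposition V.3.

For (ii), consider the parameters for which $c_1=a/4$ lies within $N^{-3}$ of an end point of a grid cell. They form a set of measure $O(N^{-2})$. By the Borel–Cantelli lemma, for almost every $a$ and all large $N$, one cell contains $[c_1,c_1+N^{-3}]$.

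Proposition V.2, with $\eta/2$ in place of $\eta$, provides an $(N^{-3},\varepsilon)$-spurious cycle $S$ with $\varepsilon\ge(\log N)^{-2-\eta}$. Put
$$G(x)=\max\{0,\ \varepsilon-\operatorname{dist}(x,S)\}. \tag{13}$$
Every orbit reaches a zero of $G$, so $V=0$. Lemma III.3, applied to the periodic repetition of $S$, proves (ii).

Taking $N=\lceil1/\rho\rceil$ gives the lower bound on $e_a(\rho)$. ∎

**Corollary VI.2.** *Let $N_a(\varepsilon)$ be the least $N$ for which the tight $N$-grid abstraction has error at most $\varepsilon$ for every $G\in\mathcal G$. For almost every $a\in\mathcal C$,*
$$N_a(\varepsilon)=\exp\big(\varepsilon^{-1/2+o(1)}\big)\qquad\text{as }\varepsilon\to0.$$

*Proof.* This follows from Theorem VI.1 once we know that $N_a(\varepsilon)\to\infty$. For irrational $a$, the point $c_1$ is interior to a cell of every grid. Proposition V.2 and (13) then show that each fixed grid has positive worst-case error. ∎

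### B. A single problem attaining the rate

The terminal cost in Theorem VI.1(ii) depends on $N$. We now show that the exponent cannot be improved for a fixed problem either, even when its value function is constant.

**Theorem VI.3.** *For almost every $a\in\mathcal C$ there are $G\in\mathcal G$ with $V=0$ and integers $N_k\to\infty$ such that every $N_k$-grid abstraction has error $(\log N_k)^{-2+o(1)}$.*

*Proof.* We construct finite sets $S_k$ and numbers $\varepsilon_k\downarrow0$ such that the compact set $Z_k=\bigcup_{i\le k}\bar B(S_i,\varepsilon_i)$ contains no whole orbit. Start with $Z_0=\emptyset$.

Given $Z_{k-1}$, compactness provides $T$ such that no $T$ consecutive points of an orbit lie in $Z_{k-1}$. For a large integer $N_k$ put
$$\delta=N_k^{-3},\qquad\varepsilon'=(\log1/\delta)^{-2-1/k},\qquad\varepsilon_k=(\log1/\delta)^{-2-2/k}.$$
Choose $N_k$ so large that a $(\delta,\varepsilon')$-spurious cycle $S_k$ exists, one grid cell contains $[c_1,c_1+\delta]$, and $4^T(\varepsilon_k+\delta)\le\varepsilon'$. For $k>1$ require also $\varepsilon_k\le\varepsilon_{k-1}/2$.

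An orbit contained in $Z_k$ would visit $\bar B(S_k,\varepsilon_k)$ at least once in every $T$ steps. Since
$$\operatorname{dist}(f(x),S_k)\le4\operatorname{dist}(x,S_k)+\delta,$$
it would stay in $\bar B(S_k,\varepsilon')$ from its first visit on. This contradicts Definition V.1 and completes the induction.

Put
$$G=\sup_k\max\{0,\ \varepsilon_k-\operatorname{dist}(\cdot,S_k)\}\in\mathcal G.$$
Outside $Z_k$ we have $G\le\varepsilon_{k+1}$, so $V=0$. By Lemma III.3, every $N_k$-grid abstraction has $W(c)\ge\varepsilon_k$. The matching upper bound is Theorem VI.1(i). ∎

## VII. Exceptional Parameters

The words "almost every" are needed in both halves of Theorem VI.1.

### A. The parameter $a=4$

The plant used in [1] is atypically well behaved. The map $h(u)=\sin^2(\pi u/2)$ conjugates the full tent map to $f_4$, and
$$|u-u'|^2\le|h(u)-h(u')|\le2|u-u'|.$$
A $\delta$-pseudo-orbit of $f_4$ thus gives a $\sqrt\delta$-pseudo-orbit of the tent map. The two inverse branches of the tent map are defined on all of $[0,1]$ and contract by $1/2$. Pulling back along the pseudo-orbit therefore gives a true orbit within $\sqrt\delta$ of it. Hence $\omega_4(\delta)\le2\sqrt\delta$, and Lemma III.2 gives $e_4(\rho)=O(\rho^{1/4})$.

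### B. Arbitrarily slow convergence

The next argument uses nested parameter intervals, in the spirit of [10].

**Theorem VII.1.** *Let $\varphi$ be any function with $\varphi(\rho)\to0$ as $\rho\to0$. There are $a\in(3.9,4)$ and $\rho_i\to0$ such that $e_a(\rho_i)>\varphi(\rho_i)$ for all $i$.*

*Proof.* For $a\in(3.9,4)$, the fixed point $p=1-1/a$ has multiplier $2-a$. Its other preimage is $1/a$, and $c_2<1/a$. Let $\mathcal M$ be the set of these parameters for which $c_k=p$ for some $k$. It is nonempty, since $c_3-1/a$ is positive at $a=3.9$ and negative at $a=4$.

Let $a_0\in\mathcal M$, and take $k$ minimal with $c_k=p$. We claim that for every sufficiently small $\rho$ there are arbitrarily short open intervals, with end point $a_0$, that meet $\mathcal M$ and on which $e_a(\rho)>\varphi(\rho)$. Applying this claim repeatedly gives nested closed intervals, and any point of their intersection proves the theorem.

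*The error near $a_0$.* The parameter $a_0$ satisfies the Collet–Eckmann condition, and at $a_0$ we have $\dot c_{k+l}-\dot p=(2-a_0)^l(\dot c_k-\dot p)$. By Theorem A.2(iii), $\dot c_k\ne\dot p$, so $c_k-p$ changes sign at $a_0$.

For $a$ near $a_0$, let $z_1$ be the solution of $f^{k-1}(z_1)=p$ near $c_1$. On one side of $a_0$ we have $z_1>c_1$, and we restrict $a$ to that side. Put $z_0=c$, $z_t=f^{t-1}(z_1)$ for $t\ge1$, and $S=\{z_0,\dots,z_k\}$. Fix $\varepsilon\in(0,1/20)$ smaller than one tenth of the least distance between the points $c_0(a_0),\dots,c_k(a_0)$.

Let $a$ be close to $a_0$, and suppose that the orbit of some $y\in\bar B(c,\varepsilon)$ stays in $\bar B(S,\varepsilon)$. As in Step 3 of Proposition V.2, $|f^t(y)-z_t|\le\varepsilon$ for all $t$. Since $|f'|\ge3/2$ on $\bar B(p,\varepsilon)$, this forces $f^k(y)=p$. Monotonicity then gives $f(y)=z_1>c_1$, which is impossible. So the terminal cost (13) has $V=0$ on $\bar B(c,\varepsilon)$.

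Choose $\rho$ with $\varphi(\rho)<\varepsilon$. For $a$ close enough to $a_0$, the interval $[c_1,z_1]$ can serve as a cell of an abstraction of conservatism $\rho$. Lemma III.3 gives $W(c)\ge\varepsilon$, and hence $e_a(\rho)\ge\varepsilon$.

*Further points of $\mathcal M$.* Take $a_1$ in such a one-sided interval, so that $c_k(a_1)\ne p(a_1)$. An orbit that stays in $[c,1]$, where $f$ is decreasing, converges to a fixed point or a two-cycle there. For $a>3.9$ the only candidate is the repelling point $p$, so the orbit must be constantly $p$. Hence $c_l(a_1)<c$ for some $l\ge k$.

By the intermediate value theorem, $c$ is periodic for some $a_2$ between $a_0$ and $a_1$. Then $c_j(a_2)=c_2(a_2)<1/a_2$ for some $j>k$, whereas $c_j(a_0)>1/a_0$. Some parameter strictly between $a_0$ and $a_2$ therefore has $c_j=1/a$, and it belongs to $\mathcal M$. ∎

## VIII. Summary and Conclusions

For almost every chaotic logistic plant, with zero running cost and 1-Lipschitz terminal costs, the best error bound in terms of conservatism alone is $(\log1/\rho)^{-2+o(1)}$. The convergence theorem of [1] thus admits no polynomial rate, even for a scalar polynomial plant and a constant value function. The loss affects the synthesized static controllers as well as their performance certificates.

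The lower bound needs only one cell that extends beyond the critical value by a power of $\rho$. It does not apply to covers adapted to the critical orbit, and we leave open how many cells such covers require. For a fixed terminal cost, we have proved the lower bound only along a sequence of grids.

## Appendix: Known Results on the Logistic Family

**Theorem A.1** (Avila and Moreira [14, Theorems A and B]). *Almost every $a\in\mathcal C$ satisfies the Collet–Eckmann condition $\liminf_j j^{-1}\log|D_j|>0$, and also $\limsup_j\log(1/d_j)/\log j=1$.*

**Theorem A.2.** *Suppose that $f_a$ satisfies the Collet–Eckmann condition.*

*(i) (Przytycki, Rivera-Letelier and Smirnov [18].) There are $r,C>0$ and $\mu>1$ such that, for all $x\in[0,1]$ and $k\ge0$, every component of $f^{-k}(\bar B(x,r))$ has diameter at most $C\mu^{-k}$.*

*(ii) (Nowicki and van Strien [19].) There is $C$ with $|f^{-k}(B)|\le C|B|^{1/2}$ for all $k\ge0$ and all Borel sets $B\subseteq[0,1]$.*

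*(iii) (Levin [20].) The limit of $\dot c_j/D_j$ exists and is nonzero.*

Part (i) is stated in [18] for points of the Julia set, which here contains $[0,1]$. Part (iii) is stated in [20] for the monic centered quadratic family. The affine conjugacy to (1) multiplies the limit by a nonzero factor.

**Theorem A.3** ([21], [22, Ch. III]). *For almost every $a\in\mathcal C$, the map $f_a$ is at most finitely renormalizable and all its periodic orbits are repelling. For such a map there is $q$ such that $f$ cyclically permutes the intervals $A_s$ with end points $c_s$ and $c_{s+q}$, $s\in[1;q]$. The point $c$ is interior to $A_q$, and $f^q|_{A_q}$ is conjugate to a tent map of slope in $(\sqrt2,2]$ on its core. In particular, every nondegenerate subinterval of $A_q$ has an iterate equal to $A_q$.*

**Corollary A.4.** *Almost every $a\in\mathcal C$ satisfies $(A_K)$ for some $K$.*

*Proof.* Each condition becomes weaker as $K$ grows. Items 1–4 follow from Theorems A.1 and A.2. Fix $K_0$ for which they hold.

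By (4), every nondegenerate interval has an iterate containing $c$. By Theorem A.3, it has a later iterate containing $A_q$. The number of steps needed is uniformly bounded over intervals of length at least $1/K_0$, since each of them contains a member of a fixed finite family of intervals. By item 2, any interval $J$ reaches that length within $O(\log(2/|J|))$ steps. This gives item 5 for a sufficiently large $K$. ∎
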